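# Type 2 Failure in Deep Learning: From a Counterexample to a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fojtik, Fono, and Kutyniok state that every Banach-Mazur computable learning algorithm fails on some computable neural network, whichever dataset it receives from that network. We show that this statement is false, so that no proof at its printed strength exists. There is a computable learner that recovers every computable network exactly from one suitably placed sample. We then give a short, self-contained proof of two corrected forms. The entire original conclusion holds for learners that are bounded on bounded sets, a weaker property than the uniform continuity used in the original proof. For arbitrary Banach-Mazur computable learners, it holds over any prescribed finite set of sample locations, and hence with probability arbitrarily close to one under random sampling. The proof uses one explicit family of networks and the triangle inequality, together with the halting problem in the second case.

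## 1 Introduction

A basic test for a training method is whether it can recover a neural network from data generated by that network. In this situation the architecture is adequate and the labels are exact, so any failure is due to the learning step. Boche, Fojtik, Fono, and Kutyniok [1] speak of *Type 2 failure of computability* when a computable solution may exist but no algorithm finds it from data. Their main theorem on this phenomenon, [1, Theorem 3.7], asserts that it occurs for all common activations and almost all architectures. We examine to what extent this is true and how little is needed to prove it.

### 1.1 Computability and Boundedness

The mechanism behind the failure is simple. A network can be uniformly small and yet very steep. Smallness keeps its datasets in a bounded set, while steepness forces all of its parametrizations to be large. A learner that maps bounded data to bounded parameters therefore misses it.

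Computable functions on $\mathbb R$ are bounded on bounded sets. The learners in [1], however, are defined only on the computable reals, where a computable function can be unbounded on the unit interval. This distinction decides whether the theorem holds.

### 1.2 Our Contributions

- Theorem 3.1(a) proves the full conclusion of [1, Theorem 3.7] for every learner that is bounded on bounded sets. Two neurons in the first layer suffice instead of three.
- Theorem 3.1(b) treats every Banach-Mazur computable learner when the samples lie in a prescribed finite set. Corollary 3.3 passes to random and perturbed samples.
- Theorem 4.1 disproves [1, Theorem 3.7] and [1, Corollary 3.9] as printed, for every admissible activation, architecture, domain, and sample size. Some restriction on the learner or on the samples is thus unavoidable.

### 1.3 Previous Work

Algorithmic barriers to finding existing networks were established for inverse problems in [3] and for loss minimization in [4]. The argument in [1] combines an abstract lemma on pairs of problem instances, the continuity of Banach-Mazur computable functions, and the inverse instability theorem of Petersen, Raslan, and Voigtlaender [2, Theorem 4.2]. It also needs two supplements to the last result, concerning uniform divergence and computable weights. Our proof invokes none of these results.

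The idea of obtaining small, steep networks by rescaling a bounded finite difference of the activation is due to [2]; see [5] for more on inverse stability. Our version uses a first difference and tracks just two values through the deeper layers, which makes the computability of the weights immediate. The halting argument in case (b) is a form of the classical argument behind Mazur's continuity theorem [6, 7].

The counterexample is assembled from classical tools. These are the singular coverings of Kreisel and Lacombe [8] and of Zaslavskiĭ and Tseĭtin [9] (see also [10, 11]), the computable intermediate value theorem [7], and Schoenberg's space-filling curve [12]. We prove the versions that we need. Encoding a network in a sample point already appears in [1, Theorem 4.9] for integer networks on the unbounded domain $\mathbb Z^d$. Our observation is that this remains possible for computable weights on a bounded domain. We know of no earlier correction of [1, Theorem 3.7]. Throughout, statements and numbering refer to the arXiv text of [1].

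### 1.4 Outline

Section 2 fixes the notation. Section 3 contains the corrected theorem, and Section 4 the counterexample. Both theorems are proved in Appendix A.

## 2 Notation and Definitions

### 2.1 Computability of Real Functions

We use the standard notions of [7, 13]. A real sequence $(x_j)$ is *computable* if an algorithm, given $j$ and $m$, returns a rational number within $2^{-m}$ of $x_j$. A real number is computable if the corresponding constant sequence is, and $\mathbb R_c$ denotes the field of these numbers. Vectors are treated componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1.** A function $f:\mathbb R_c^d\to\mathbb R_c^N$ is

1. *Borel-Turing computable* if a Turing machine approximates $f(\boldsymbol x)$ to any requested accuracy, given access to rational approximations of $\boldsymbol x\in\mathbb R_c^d$ of any requested accuracy;
2. *Banach-Mazur computable* if it maps computable sequences to computable sequences.

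The first property implies the second, and both are preserved under composition.

The *interior* of $D\subset\mathbb R_c^d$ is taken relative to $\mathbb R_c^d$. This is the only reading under which the hypotheses in [1] can be satisfied, since a countable set has no interior in $\mathbb R^d$.

### 2.2 Neural Networks

**Definition 2.2.** A *neural network* with architecture $S=(N_0,\dots,N_L)$, where $N_0=d$ and $N_L=1$, is a tuple $\Phi=((A_\ell,\boldsymbol b_\ell))_{\ell=1}^L$ with $A_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ and $\boldsymbol b_\ell\in\mathbb R^{N_\ell}$. Its *realization* on $D$ is
$$R_\sigma^D(\Phi)=T_L\circ\sigma\circ\dots\circ\sigma\circ T_1|_D,\qquad T_\ell(\boldsymbol x)=A_\ell\boldsymbol x+\boldsymbol b_\ell,$$
where the activation $\sigma:\mathbb R\to\mathbb R$ acts componentwise.

We identify the set $\mathcal{NN}(S)$ of these networks with the parameter space $\mathbb R^{N(S)}$ and write $\mathcal{NN}_c(S)$ for $\mathbb R_c^{N(S)}$. The first unit vector of $\mathbb R^d$ is denoted by $\boldsymbol e$.

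**Definition 2.3.** The *datasets* of size $n$ drawn from a function $f$ at locations in $E\subset D$ form the set
$$\mathcal D^n_{f,E}=\{(\boldsymbol x_i,f(\boldsymbol x_i))_{i=1}^n \mid \boldsymbol x_1,\dots,\boldsymbol x_n\in E\}.$$
For $f=R_\sigma^D(\Phi)$ we write $\mathcal D^n_{\Phi,E}$. A *learner* is any function $\Gamma:(\mathbb R_c^d\times\mathbb R_c)^n\to\mathbb R_c^{N(S)}$.

## 3 Computability Limitations

### 3.1 Type 2 Failure in Deep Learning

In the following theorem, $D$ is the domain on which the network is to be recovered, and $E$ is the set of permitted sample locations.

**Theorem 3.1.** *Suppose that $\sigma:\mathbb R\to\mathbb R$ is Lipschitz continuous and not affine, and that $\sigma|_{\mathbb R_c}$ is Banach-Mazur computable. Let $S=(d,N_1,\dots,N_{L-1},1)$ with $L\ge2$ and $N_1\ge2$. Let $D\subset\mathbb R_c^d$ be bounded with nonempty interior, let $\emptyset\ne E\subset D$ and $n\in\mathbb N$, and let $\Gamma$ be a learner. Assume one of the following:*

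*(a) $\Gamma$ is bounded on bounded sets;*

*(b) $\Gamma$ is Banach-Mazur computable and $E$ is finite.*

*Then for every $\varepsilon>0$ there is $\Phi\in\mathcal{NN}_c(S)$ such that every $\mathcal X\in\mathcal D^n_{\Phi,E}$ satisfies*
$$\|\Gamma(\mathcal X)-\Phi'\|>\varepsilon\quad\text{for all }\Phi'\in\mathcal{NN}(S)\text{ with }R_\sigma^D(\Phi')=R_\sigma^D(\Phi).\tag{1}$$

In these terms, [1, Theorem 3.7] asserts the same conclusion, for $N_1\ge3$ and computable $\Phi'$, with $E=D$ and with Banach-Mazur computability as the only assumption on $\Gamma$. Case (a) retains all of its datasets, and case (b) retains all of its learners.

**Remark 3.2.** Condition (a) holds for each of the following classes.

- Restrictions of continuous functions on $\mathbb R^{n(d+1)}$. These include all learners that are computable on arbitrary real data in the oracle model [13].
- Uniformly continuous learners, since they extend continuously to $\mathbb R^{n(d+1)}$. Uniform continuity is the only property of $\Gamma$ that the proof in [1] uses.
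- Borel-Turing computable learners whose running time for output accuracy $1$ is bounded on each bounded set of data. Indeed, only finitely many outputs can be written within a fixed number of steps.

### 3.2 Random and Perturbed Samples

Since the finite set in case (b) is arbitrary, that case also yields statements about the whole domain.

**Corollary 3.3.** *Let $\sigma,S,D,n$ be as in Theorem 3.1, let $\Gamma$ be a Banach-Mazur computable learner, and let $\varepsilon,\delta>0$.*

1. *For every probability distribution $\mu$ on $D^n$ there is $\Phi\in\mathcal{NN}_c(S)$ such that (1) holds with probability at least $1-\delta$ when the sample locations are drawn from $\mu$ and labeled by $\Phi$.*
2. *There is $\Phi\in\mathcal{NN}_c(S)$ such that every dataset in $\mathcal D^n_{\Phi,D}$ can be turned into one satisfying (1) by moving each location within $D$ by less than $\delta$ and updating its label.*

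*Proof.* As $D$ is countable, some nonempty finite $E\subset D$ satisfies $\mu(E^n)\ge1-\delta$. As $D$ is bounded, some finite $E\subset D$ has distance less than $\delta$ from every point of $D$. Apply Theorem 3.1(b) to these sets. ∎

## 4 A Strategy for Failure Circumvention

### 4.1 Encoding the Network in a Sample

If neither restriction in Theorem 3.1 is imposed, the location of a single sample can carry the entire network.

**Theorem 4.1.** *Suppose that $\sigma(\mathbb R_c)\subset\mathbb R_c$. Let $S$ be any architecture, let $D\subset\mathbb R_c^d$ have nonempty interior, and let $n\in\mathbb N$. There is a Borel-Turing computable, and hence Banach-Mazur computable, learner $\Gamma$ such that every $\Phi\in\mathcal{NN}_c(S)$ has a dataset $\mathcal X\in\mathcal D^n_{\Phi,D}$ with*
$$\Gamma(\mathcal X)=\Phi.$$

Taking $\Phi'=\Phi$ contradicts [1, Theorem 3.7] for every $\varepsilon>0$. The theorem also contradicts [1, Corollary 3.9], which excludes a Banach-Mazur computable learner that recovers each realization from at least one dataset.

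**Remark 4.2.** This learner ignores the labels and is of no use for training. It does show that Corollary 3.3(1) cannot be improved to $\delta=0$: if $\mu$ gives positive mass to every point of $D^n$, then each network is recovered with positive probability.

### 4.2 The Gaps in the Original Argument

Two steps in the proof of [1, Lemma B.1] are invalid. First, the continuity of $\Gamma$ is written with the quantifiers of uniform continuity. By Lemma A.1 below, computable functions on $\mathbb R_c$ need not be uniformly continuous, even on bounded sets. Second, the hypothesis to be contradicted supplies successful measurements for each instance separately, but the proof uses the same measurements for two different instances.

Our proof avoids the second issue by bounding the outputs of $\Gamma$ over all permitted datasets at once.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

Let $\lambda>0$ be a Lipschitz constant of $\sigma$.

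**Step 1: A bounded, nonconstant network.** There are $s,h\in\mathbb Q$ with
$$\sigma(s+h)-\sigma(s)\ne\sigma(s+2h)-\sigma(s+h).$$
Otherwise $\sigma$ would be affine on every grid $\frac1m\mathbb Z$, hence on $\mathbb Q$, and by continuity on $\mathbb R$. Thus
$$g_1(t):=\sigma(s+ht+h)-\sigma(s+ht)$$
satisfies $g_1(0)\ne g_1(1)$ and $|g_1|\le\lambda|h|$.

Choose $a,b\in\mathbb Q$ with $\sigma(a)\ne\sigma(b)$. Put $g_{\ell+1}:=\sigma\circ\alpha_\ell\circ g_\ell$, where $\alpha_\ell$ is the affine map sending $g_\ell(0)$ to $a$ and $g_\ell(1)$ to $b$. By induction, each $g_\ell$ is bounded and takes distinct computable values at $0$ and $1$, so $\alpha_\ell$ exists and has computable coefficients. Set $g:=g_{L-1}$ and fix an integer $B\ge\sup|g|$.

**Step 2: Rescaling.** Let $\boldsymbol c$ be an interior point of $D$ and define
$$f_k(\boldsymbol x):=\frac1k\,g\big(k^2\langle\boldsymbol x-\boldsymbol c,\boldsymbol e\rangle\big),\qquad k\in\mathbb N.$$
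Then $|f_k|\le B/k$. By construction, $f_k$ is realized with computable parameters and hidden layers of widths $2,1,\dots,1$. Padding with zeros gives $\Phi_k\in\mathcal{NN}_c(S)$ realizing $f_k$.

Every weight matrix of a network $\Phi'\in\mathcal{NN}(S)$ has operator norm at most $\|\Phi'\|$, so its realization has Lipschitz constant at most $\lambda^{L-1}\|\Phi'\|^L$. Let $k$ be so large that $\boldsymbol c+k^{-2}\boldsymbol e\in D$. Then every $\Phi'$ realizing $f_k$ on $D$ satisfies
$$\lambda^{L-1}\|\Phi'\|^L\ \ge\ k^2\,\big|f_k(\boldsymbol c+k^{-2}\boldsymbol e)-f_k(\boldsymbol c)\big|\ =\ k\,|g(1)-g(0)|.$$
Hence $\|\Phi'\|\ge Ck^{1/L}$, with $C>0$ independent of $k$ and $\Phi'$.

**Step 3: Comparison with the learner.** For $f:\mathbb R_c^d\to\mathbb R_c$, put
$$G(f):=\sup\{\|\Gamma(\mathcal X)\|\mid\mathcal X\in\mathcal D^n_{f,E}\}.$$
For $k$ and $\Phi'$ as above and all $\mathcal X\in\mathcal D^n_{\Phi_k,E}$, the triangle inequality gives
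$$\|\Gamma(\mathcal X)-\Phi'\|\ \ge\ Ck^{1/L}-G(f_k).$$
It therefore suffices to show that $G(f_k)$ does not tend to infinity. The right-hand side then exceeds $\varepsilon$ for some large $k$, and we take $\Phi=\Phi_k$.

*Case (a).* The datasets of all $f_k$ lie in the bounded set $(D\times[-B,B])^n$, so the sequence $G(f_k)$ is bounded.

*Case (b).* Suppose that $G(f_k)\to\infty$. Fix an integer $M\ge G(0)$, and fix $k_0\in\mathbb N$ with $G(f_k)\ge M+1$ for all $k\ge k_0$. Define
$$F_j:=\begin{cases}f_{k_0+t},&\text{if the $j$-th Turing machine halts on empty input after exactly $t$ steps},\\ 0,&\text{if it never halts}.\end{cases}$$

Let $\boldsymbol x\in E$. The sequence $(f_k(\boldsymbol x))_k$ is computable, because $g|_{\mathbb R_c}$ is a composition of Banach-Mazur computable functions. The sequence $(F_j(\boldsymbol x))_j$ is computable as well. To reach accuracy $2^{-m}$, run machine $j$ for $B2^m$ steps. If it halts at step $t$, approximate $f_{k_0+t}(\boldsymbol x)$. Otherwise return $0$, which is accurate enough since $|f_k|\le B/k$.

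Since $\Gamma$ is Banach-Mazur computable and $E^n$ is finite, $(G(F_j))_j$ is a maximum of finitely many computable sequences, and so is computable. But $G(F_j)\ge M+1$ if machine $j$ halts, and $G(F_j)\le M$ if it does not. Computing $G(F_j)$ to accuracy $1/4$ thus decides the halting problem, a contradiction. ∎

### A.2 Proof of Theorem 4.1

We first map the computable unit interval onto a set containing all large computable numbers. We then run through the parameter space along a curve.

**Lemma A.1.** *There is a Borel-Turing computable $u:\mathbb R_c\to\mathbb R_c$ that attains every computable value $y>u(0)$ at some point of $[0,1]\cap\mathbb R_c$.*

*Proof.* Let $\varphi_1,\varphi_2,\dots$ be an effective list of all partial recursive functions $\mathbb N\to\mathbb Q$. If the computation of $\varphi_j(j)$ halts after exactly $t$ steps, put
$$w_j(x):=2^{-t}\max\{0,\ 2^{-j-2}-|x-\varphi_j(j)|\},\qquad x\in\mathbb R.$$
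If it never halts, put $w_j:=0$. Let $w:=\sum_{j\ge1}w_j$.

Retaining only those $j\le m$ whose computation halts within $m$ steps gives a rational piecewise linear function, which can be computed from $m$. Its uniform distance from $w$ is at most
$$\sum_{j>m}2^{-j-2}+2^{-m}\sum_{j\ge1}2^{-j-2}<2^{-m}.$$
Hence $w$ is continuous on $\mathbb R$, and $w|_{\mathbb R_c}$ is Borel-Turing computable.

Every $x\in\mathbb R_c$ has an index $j$ such that $\varphi_j$ is total and $|x-\varphi_j(k)|<2^{-k-2}$ for all $k$. Taking $k=j$ gives $w(x)>0$. Therefore $u:=1/w$ is Borel-Turing computable on $\mathbb R_c$: approximate $w(x)$ until a positive lower bound appears, and then divide at the required precision.

On the other hand, the set $\{w>0\}$ has Lebesgue measure at most $\sum_{j\ge1}2^{-j-1}=1/2$, so $w$ has a zero in $[0,1]$. Given a computable $y>u(0)$, continuity yields a rational $q\in(0,1]$ with
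$$w(q)<1/y<w(0).$$
If $w-1/y$ has a rational zero in $[0,q]$, we are done. Otherwise its sign at every rational point of $[0,q]$ can be found in finite time, and bisection computes a zero. ∎

**Lemma A.2.** *For each $N\in\mathbb N$ there is a Borel-Turing computable $\gamma:\mathbb R_c\to\mathbb R_c^N$ that attains every value in $\mathbb R_c^N$ at arbitrarily large arguments.*

*Proof.* The function
$$p(t):=\min\{1,\max\{0,\,3\operatorname{dist}(t,2\mathbb Z)-1\}\}$$
has period $2$, equals $0$ on $[0,\frac13]$, and equals $1$ on $[\frac23,1]$. Let $\rho$ equal $m$ on $[2m,2m+1]$ for each $m\in\mathbb Z$, and interpolate linearly in between. For $i=0,\dots,N-1$ define
$$\kappa_i(t):=\sum_{j\ge0}2^{-j-1}p(3^{Nj+i}t),\qquad \gamma_i(t):=\rho(t)\,(2\kappa_i(t)-1).$$
The functions $p$ and $\rho$ are Borel-Turing computable, and the tails of the series have geometric bounds. Hence $\gamma=(\gamma_i)_i$ is Borel-Turing computable.

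Let $\boldsymbol z=(z_i)_i\in\mathbb R_c^N$, and let $m>\|\boldsymbol z\|$ be any integer. Each $v_i:=(1+z_i/m)/2$ is a computable number in $(0,1)$ and has a computable binary expansion. Indeed, either $v_i$ is dyadic and has a finite expansion, or every comparison of $v_i$ with a dyadic number terminates. Interleaving the $N$ expansions gives a computable sequence of bits $(\beta_r)_{r\ge0}$ with
$$v_i=\sum_{j\ge0}2^{-j-1}\beta_{Nj+i}.$$
The number
$$\tau:=2m+\sum_{r\ge0}2\beta_r3^{-r-1}\in[2m,2m+1]$$
is computable. For each $r$, the number $3^r\tau$ is the sum of an even integer, the term $2\beta_r/3$, and a remainder in $[0,\frac13]$. Thus $p(3^r\tau)=\beta_r$. It follows that $\kappa_i(\tau)=v_i$ and $\gamma(\tau)=\boldsymbol z$. Since $m$ can be arbitrarily large, so can $\tau$. ∎

*Proof of Theorem 4.1.* Choose an interior point $\boldsymbol c$ of $D$ and a rational $\eta>0$ such that $\boldsymbol c+\eta\xi\boldsymbol e\in D$ for all $\xi\in[0,1]\cap\mathbb R_c$. With $N=N(S)$, define
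$$\Gamma\big((\boldsymbol x_i,y_i)_{i=1}^n\big):=\gamma\Big(u\big(\langle\boldsymbol x_1-\boldsymbol c,\boldsymbol e\rangle/\eta\big)\Big).$$
This learner is defined on all of $(\mathbb R_c^d\times\mathbb R_c)^n$ and is Borel-Turing computable.

Let $\Phi\in\mathcal{NN}_c(S)$. Lemma A.2 gives a computable $\tau>u(0)$ with $\gamma(\tau)=\Phi$, and Lemma A.1 gives $\xi\in[0,1]\cap\mathbb R_c$ with $u(\xi)=\tau$. Put $\boldsymbol x_1:=\boldsymbol c+\eta\xi\boldsymbol e$, choose $\boldsymbol x_2,\dots,\boldsymbol x_n\in D$ arbitrarily, and label these points by $R_\sigma^D(\Phi)$. The labels are computable because $\sigma(\mathbb R_c)\subset\mathbb R_c$. The resulting dataset $\mathcal X\in\mathcal D^n_{\Phi,D}$ satisfies $\Gamma(\mathcal X)=\gamma(u(\xi))=\Phi$. ∎
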